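# Tight Regret for Lipschitz Experts on Every Metric Space

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Lipschitz experts problem, a learner repeatedly chooses a point of a metric space and then observes an i.i.d. payoff function whose mean is Lipschitz. Kleinberg, Slivkins and Upfal showed that the optimal regret exponent lies between $(b-1)/b$ and $(b+1)/(b+2)$, where $b$ is the max-min log-covering dimension of the space. We close this gap: the exponent equals $(b+1)/(b+2)$ on every uncountable compact space. This follows from two sharper results. First, we determine the minimax regret up to universal constants, for every metric space and every horizon. Second, for every compact space and every function $f\ge1$, we characterize when one algorithm can have regret $O(f(t))$ on each instance. Both results allow a general modulus of continuity for the realized payoffs, so they also cover the uniformly Lipschitz problem. The lower bounds hide a path in a tree of nested bumps, so that an error at the root forfeits the reward at all scales.

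## CCS Concepts

• **Theory of computation → Online learning theory**; **Regret bounds**.

## 1 Introduction

A learner that chooses among policies, predictors or other functions faces infinitely many alternatives. Learning remains possible when similar alternatives have similar expected payoffs. The *Lipschitz experts problem* [10, 11] is the basic model of this situation under full feedback. The alternatives form a metric space, payoff functions are drawn independently from an unknown distribution, and their mean is Lipschitz.

The **central question** is how the geometry of the space determines the best possible regret. Kleinberg and Slivkins [10] and Kleinberg, Slivkins and Upfal [11] identified a relevant dimension $b$. They proved that every regret exponent above $(b+1)/(b+2)$ is attainable and that none below $(b-1)/b$ is. They obtained matching exponents under the additional assumption that every *realized* payoff is Lipschitz. For the general problem, the gap appears in both the 2010 and the 2019 paper, and we know of no later improvement.

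Full feedback makes lower bounds delicate. Noise that hides the optimum at one scale must not reveal it at another, and the noise at all scales must fit into one bounded payoff. We give a construction that meets both requirements and loses only a constant factor. **It determines the optimal exponent, the minimax regret, and the entire set of attainable rates.**

### 1.1 Related Work

**Experts in Metric Spaces.** The two exponents above are Theorem 9.1 of [10] and Theorem 8.5 of [11], in the arXiv numbering. Those papers also show that countable compact spaces admit bounded regret and that uncountable ones admit no rate $o(\sqrt t)$. For uniformly Lipschitz payoffs on uncountable compact spaces, they obtain the exponent $\max\{1/2,(b-1)/b\}$. We take two ideas from them: playing the empirical best point of a net in doubling phases, and building hard instances from nested bumps with random signs.

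**Chaining and Majorizing Measures.** Cesa-Bianchi and Lugosi [5] bounded regret by entropy integrals. Majorizing measures [7, 14] refine such integrals and yield upper bounds in statistical learning [3] and online learning [4]. Our upper bounds combine this machinery with structural risk minimization [16]. Our main contribution is the matching lower bounds.

**Lower-Bound Techniques.** We extract separated trees by Talagrand's greedy partitioning argument [15]. The second-moment analysis of a hidden path follows the method of Arias-Castro et al. [2]. Passing from a random instance to a fixed one by Fatou's lemma is standard for individual lower bounds [1].

### 1.2 Our Contributions

**(1) Minimax Regret** (Section 3). We define a geometric quantity $\Psi_X(T)$ that equals the minimax regret up to universal constants. For uniformly Lipschitz payoffs, it also gives the minimax regret against an adversary.

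**(2) All Attainable Rates** (Section 4). On a compact space, a rate $f\ge1$ is attainable with instance-dependent constants exactly when the space is a countable union of sets $A$ with $\Psi_A=O(f)$. No regularity of $f$ is needed.

**(3) The Optimal Exponent** (Section 5). We obtain the exponent $(b+1)/(b+2)$ and decide when it is attained. We also show that the exact rate on $[0,1]^d$ is $\sqrt{t\log t}$, and we characterize the spaces that admit rate $\sqrt t$.

All proofs appear in Appendix A.

## 2 Problem Model

### 2.1 Lipschitz Experts

**Payoffs.** Let $(X,D)$ be a metric space of diameter at most 1. Fix a nondecreasing function $\omega:[0,1]\to[0,1]$ with $\omega(0)=0$, $\omega(1)=1$ and $\omega(r)/r$ nonincreasing. Then $\rho=\omega\circ D$ is a metric and $D\le\rho\le1$.

An *instance* is a distribution over functions $\pi:X\to[0,1]$, with mean $\mu$, such that
$$|\mu(x)-\mu(y)|\le D(x,y),\qquad |\pi(x)-\pi(y)|\le\rho(x,y)\qquad\text{for all }x,y.$$

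The main examples are $\omega(r)=r^\alpha$ for $r>0$, where $\alpha\in[0,1]$. For $\alpha=0$ the second condition is vacuous, and this is the Lipschitz experts problem. For $\alpha=1$ it is the uniformly Lipschitz experts problem.

**Feedback and Regret.** In round $t$ the learner chooses $x_t$ and then observes an independent sample $\pi_t$. Our algorithms read finitely many values of $\pi_t$. Our lower bounds allow randomized algorithms that see the whole function. With $\mu^*=\sup\mu$, the regret is
$$R(T)=\mathbb E\sum_{t=1}^T\big(\mu^*-\mu(x_t)\big).$$

The *minimax regret* $R^*(T)$ is the infimum over algorithms of the supremum of $R(T)$ over instances. Following [10], we call $X$ *$f$-tractable*, for $f:\mathbb N\to[1,\infty)$, if some algorithm has $R(t)=O(f(t))$ on every instance. The constant may depend on the instance.

### 2.2 Complexity of the Space

**Dimension.** Let $M_A(\epsilon)$ be the largest size of a subset of $A$ with pairwise $D$-distances at least $\epsilon$. The log-covering dimension and its max-min version are
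$$\mathrm{LCD}(A)=\limsup_{\epsilon\to0}\frac{\log\log(eM_A(\epsilon))}{\log(1/\epsilon)},\qquad b=\sup_{\emptyset\ne Y\subseteq X}\ \inf_{\emptyset\ne Z\text{ open in }Y}\mathrm{LCD}(Z).$$
Covering numbers give the same values.

**Majorizing Measures.** For a finite $S\subseteq X$, define
$$\gamma_2(S)=\inf_\nu\max_{x\in S}\int_0^1\sqrt{\log\frac1{\nu(B_\rho(x,u))}}\,du,$$
where $\nu$ ranges over probability measures on $S$ and $B_\rho$ denotes a closed $\rho$-ball. If $|S|\ge2$, let $\mathrm{sep}(S)$ be the smallest $D$-distance between distinct points of $S$. Every $\nu$ gives some point mass at most $1/|S|$, so
$$\gamma_2(S)\ge\omega(\mathrm{sep}(S))\sqrt{\log|S|}.\tag{1}$$
Equality holds when $\alpha=0$. We use the following classical bounds.

**Fact 2.1** ([7]; [12, Chapter 11]). *There is a universal constant $C_0$ with the following properties. If random variables $(Z_s)_{s\in S}$ satisfy $\Pr(|Z_s-Z_{s'}|>u\rho(s,s'))\le2e^{-u^2/2}$ for all $s,s'$ and $u>0$, then*
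$$\mathbb E\max_{s,s'}|Z_s-Z_{s'}|\le C_0\gamma_2(S).$$
*Moreover, $\gamma_2(S)\le C_0\int_0^1\sqrt{\log N(S,\rho,u)}\,du$, where $N$ is the covering number.*

**The Regret Functional.** For $A\subseteq X$, set
$$\psi(S,t)=\min\{t\,\mathrm{sep}(S),\ \sqrt t\,\gamma_2(S)\},\qquad \Psi_A(t)=\sup_{S\subseteq A,\ 2\le|S|<\infty}\psi(S,t).\tag{2}$$
We put $\Psi_A=0$ if $|A|\le1$. Note that $\Psi_A(t)\le t$, that $\Psi_A(t)/\sqrt t$ is nondecreasing, and that $\Psi_A$ is monotone in $A$.

**Lemma 2.2** (Balanced nets). *Every nonempty $A\subseteq X$ has, for each $n\ge1$, a finite subset $S(A,n)$ that covers $A$ at $D$-radius $2\Psi_A(n)/n$ and satisfies $\gamma_2(S(A,n))\le\Psi_A(n)/\sqrt n$.*

## 3 Minimax Regret for a Fixed Horizon

We first let the hard instance depend on the horizon. The algorithm is the phased scheme of [10], run on balanced nets.

> **Algorithm 1** `Net-Leader`
>
> 1. Choose any $\hat x\in X$.
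> 2. For $n=1,2,4,\dots$:
>    - Play $\hat x$ for $n$ rounds, and compute the empirical means $\hat\mu$ of these rounds on $S(X,n)$.
>    - Replace $\hat x$ by a maximizer of $\hat\mu$ on $S(X,n)$.

**Theorem 3.1** (Minimax regret). *There are universal constants $c,C>0$ such that, for every $(X,D)$, $\omega$ and $T$,*
$$c\,\Psi_X(T)\le R^*(T)\le C\,\Psi_X(T).$$
*Algorithm 1 attains the upper bound for all $T$ simultaneously. When $\omega(r)=r$, the minimax regret against an adversarial sequence of 1-Lipschitz payoffs is also of order $\Psi_X(T)$.*

**Comparison to Entropy Bounds.** For $\alpha=0$, the theorem reads
$$R^*(T)\asymp\sup_{\epsilon>0}\min\Big\{T\epsilon,\sqrt{T\log M_X(\epsilon)}\Big\}.$$
For $\alpha=1$, the order of the metric entropy does not determine the regret. Remark 1 in the appendix gives two spaces with $\log M_X(\epsilon)\asymp\epsilon^{-2}$, one with regret $O(\sqrt T)$ and one with regret $\Omega(\sqrt T\log T)$.

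**Hard Instances.** The lower bound uses a *bump tree*. This is a finite or infinite rooted tree in which each internal node $v$ has finitely many children, $k_v\ge2$ of them, and carries numbers
$$d_v\in(0,1],\qquad 0<a_v\le\omega(d_v),\qquad \theta_v\in[0,1],\qquad \theta_va_v\le d_v.$$
These are a distance, a noise amplitude and a bias. Each child $w$ of $v$ carries a function $\phi_w:X\to[0,1]$ that is $(4/d_v)$-Lipschitz for $D$ and attains the value 1. Write $w^-=v$ for the parent and $U_w=\{\phi_w>0\}$. We require:

- **(T1)** Siblings have disjoint sets $U_w$.
- **(T2)** If $w$ is an internal child of $v$, then $d_w\le d_v/2$, $a_w\le a_v/2$, and $\phi_w=1$ on $U_u$ for every child $u$ of $w$.

A *branch* $\zeta$ is a maximal path from the root. It defines the random payoff
$$\pi=\frac12+\frac1{24}\sum_{w\ne\text{root}}\sigma_w\,a_{w^-}\phi_w.\tag{3}$$
The signs $\sigma_w\in\{-1,1\}$ are independent, with mean $\theta_{w^-}$ if $w\in\zeta$ and mean 0 otherwise. Thus every node carries noise, and only the nodes on $\zeta$ carry bias.

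**Lemma 3.2** (Validity and loss). *For every branch $\zeta$, equation (3) defines an instance with continuous payoffs. If $w\in\zeta$ and $x\notin U_w$, then*
$$\mu^*-\mu(x)\ge\frac1{24}\sum_v\theta_va_v,$$
*where $v$ runs over the internal nodes of $\zeta$ from $w^-$ downward.*

**Lemma 3.3** (The next step stays hidden). *Let $v$ be an internal node. Suppose that $\theta_u^2\le(\log k_u)/(4T)$ for $u=v$ and for every internal descendant $u$ of $v$. Draw a branch through $v$ by choosing children uniformly from $v$ downward, and let $W$ be the chosen child of $v$. Then every algorithm satisfies $\Pr(x_t\notin U_W)\ge1/10$ for all $t\le T$.*

The total bias along a branch may be large. Lemma 3.3 shows that uncertainty about the later steps still prevents the learner from identifying the first one. The next lemma converts the geometry of a finite set into such a tree.

**Lemma 3.4** (Blocks). *Let $S\subseteq X$ be finite with $|S|\ge2$, let $T\ge1$, and let $\kappa\in(0,1]$. There is a finite bump tree, called an $(S,T,\kappa)$-block, whose leaves are points of $S$ and which has these properties:*

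1. *Every internal node $v$ has $d_v\le\mathrm{diam}_D(S)$, $a_v\le\kappa$ and $\theta_v^2\le(\log k_v)/(4T)$.*
2. *Each $U_w$ lies within distance $d_{w^-}/2$ of $S$. If $w$ is a leaf, then $\phi_w=1$ within distance $d_{w^-}/4$ of that leaf.*
3. *Along every branch, $\sum_v\theta_va_v\ge\kappa\,\psi(S,T)/(126\,T)$.*

## 4 Attainable Rates for a Fixed Instance

We now fix the instance and let time grow. The learner then needs to pay only for a part of the space that contains an optimum.

### 4.1 Algorithm Design

Given a cover $X=\bigcup_{j\ge1}X_j$ by nonempty sets, the algorithm builds one net for each piece and compares the pieces through lower confidence bounds.

> **Algorithm 2** `Penalized-Net-Leader`
>
> 1. Choose any $\hat x\in X$.
> 2. For $n=1,2,4,\dots$:
>    - For $j\le n$, set $S_j=S(X_j,n)$ and $e_j=(1+C_0\gamma_2(S_j))/\sqrt n$.
>    - Play $\hat x$ for $n$ rounds, and compute their empirical means $\hat\mu$ on these nets.
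>    - Maximize $\hat\mu(s)-e_j-j/\sqrt n$ over $j\le n$ and $s\in S_j$. Replace $\hat x$ by the maximizing point.

### 4.2 Theoretical Results

Call a set $A$ *$f$-small* if $\Psi_A(t)=O(f(t))$.

**Theorem 4.1** (Characterization of attainable rates). *Let $(X,D)$ be compact, and let $f:\mathbb N\to[1,\infty)$ be arbitrary. The following are equivalent.*

1. *$X$ is $f$-tractable.*
2. *Every nonempty $Y\subseteq X$ has a nonempty, relatively open, $f$-small subset.*
3. *$X$ is a countable union of $f$-small sets.*

**Comparison to Earlier Characterizations.** The bounds of [10, 11] in terms of $b$ leave an arbitrarily small power of $t$ undecided, even where their exponents match. Theorem 4.1 has no such slack. Its algorithm also replaces their transfinite decomposition of the space by a countable cover.

For the lower bound, we attach a new block to *every* leaf of each earlier block. The placement of the noise therefore says nothing about the hidden branch. Later blocks have longer horizons, so Lemma 3.3 applies at the root of each block.

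## 5 The Optimal Exponent and Other Consequences

The *optimal exponent* of $X$ is the infimum of all $\eta\ge0$ for which $X$ is $t^\eta$-tractable.

**Theorem 5.1** (Optimal exponent). *Let $X$ be compact and uncountable, and let $\omega(r)=r^\alpha$ with $\alpha\in[0,1]$.*

*(a) Let $\beta>2\alpha$ and $q=\beta+2-2\alpha$. Then $X$ is $t^{1-1/q}$-tractable if and only if it is a countable union of sets $A$ with $\log M_A(\epsilon)=O(\epsilon^{-\beta})$.*

*(b) The optimal exponent is*
$$1-\frac1{\max\{2,\ b+2-2\alpha\}},$$
*read as 1 when $b=\infty$. In particular, it is $(b+1)/(b+2)$ for the Lipschitz experts problem.*

**Comparison to the Known Bounds.** The upper exponent of [10, 11] is therefore the correct one. For $b\ge2$, the formula passes through their entire gap as $\alpha$ moves from 0 to 1. The gap thus measures the cost of irregular noise.

For example, let $X$ be the 1-Lipschitz functions $[0,1]^d\to[0,1]$ with the supremum metric. Its entropy has order $\epsilon^{-d}$ [9]. By convexity, every ball contains a scaled copy of $X$, so $b=d$. For $d=1$ and $d=2$, the known lower bound on the Lipschitz experts exponent was $1/2$. The true values are $2/3$ and $3/4$.

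**Corollary 5.2** (Rates near $\sqrt t$). *Let $X$ be compact.*

*(a) The Lipschitz experts problem is $\sqrt t$-tractable if and only if $X$ is countable.*

*(b) On $[0,1]^d$ with the supremum metric, it is $f$-tractable if and only if $\sqrt{t\log t}=O(f(t))$.*

*(c) The uniformly Lipschitz problem is $\sqrt t$-tractable if and only if $X$ is a countable union of sets $A$ with $\sup\{\gamma_2(S):S\subseteq A\text{ finite}\}<\infty$.*

## 6 Conclusion

One functional governs both notions of optimal regret for Lipschitz experts. Its value on the whole space gives the minimax regret, and its values on countable covers give the attainable instance-dependent rates. In particular, the optimal exponent on uncountable compact spaces is $(b+1)/(b+2)$. These results concern regret only. The nets can be exponentially large, and we make no claim of computational efficiency.

## A Appendix

The inequalities of Hoeffding, Azuma and McDiarmid are used in their standard forms; see [6]. Logarithms are natural.

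### A.1 Nets and Hard Instances

**Proof of Lemma 2.2.** The claim is trivial for $|A|=1$. Otherwise let $\epsilon=2\Psi_A(n)/n>0$. Any finite $S\subseteq A$ with at least two points and $\mathrm{sep}(S)\ge\epsilon$ has $n\,\mathrm{sep}(S)>\Psi_A(n)$. Definition (2) then forces $\gamma_2(S)\le\Psi_A(n)/\sqrt n$. By (1), such sets have bounded size. Hence a maximal $\epsilon$-separated subset of $A$ is finite and has both required properties. □

**Proof of Lemma 3.2.** Fix $x$. By (T1) and (T2), the nodes with $\phi_w(x)>0$ form a possibly empty path $w_1,w_2,\dots$ starting at a child of the root. Every node of this path, except possibly the last, has $\phi_w(x)=1$. Amplitudes at least halve along the path. So the series in (3) converges uniformly and is at most 2 in absolute value. Thus $\pi$ is continuous and takes values in $[0,1]$.

*Regularity.* Let $r=D(x,y)$. For each node $w$ with parent $v$,
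$$a_v|\phi_w(x)-\phi_w(y)|\le\omega(d_v)\min\{1,4r/d_v\}\le4\omega(r).\tag{4}$$
The last step uses monotonicity of $\omega$ when $r\ge d_v$, and monotonicity of $\omega(r)/r$ otherwise.

Consider $\sum_wa_{w^-}(\phi_w(x)-\phi_w(y))_+$. Its nonzero terms lie on the path of $x$. Let $w_i$ give the first one. Then $\phi_{w_i}(y)<1$, so all later bumps on the path vanish at $y$. By (4), the terms of $w_i$ and $w_{i+1}$ are each at most $4\omega(r)$. If the path continues beyond $w_{i+1}$, the term of $w_{i+1}$ equals its full amplitude, which bounds the sum of all later terms.

The sum is therefore at most $12\omega(r)$. Exchanging $x$ and $y$ gives
$$\sum_wa_{w^-}|\phi_w(x)-\phi_w(y)|\le24\,\omega(r),$$
so $|\pi(x)-\pi(y)|\le\rho(x,y)$. The same argument, with amplitudes $d_v$ and the identity in place of $\omega$, gives
$$\sum_wd_{w^-}|\phi_w(x)-\phi_w(y)|\le24r.$$
Since $\theta_va_v\le d_v$, the mean
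$$\mu=\frac12+\frac1{24}\sum_{w\in\zeta,\ w\ne\text{root}}\theta_{w^-}a_{w^-}\phi_w$$
is 1-Lipschitz.

*Loss.* Each bump equals 1 at some point, and its ancestors' bumps equal 1 there too. Hence $\mu^*=\frac12+\frac1{24}\sum\theta_va_v$, summed over all internal nodes of $\zeta$. If $x\notin U_w$, the bumps of $w$ and of all its descendants vanish at $x$. This gives the stated loss. □

**Proof of Lemma 3.3.** Reveal all signs of the first $T$ rounds to the algorithm, which can only help it. Let $Q$ be the law under which the signs on the path from the root to $v$, including that of $v$, have their prescribed biases and all others are unbiased. Let $P^w$ be the law of the signs given $W=w$, averaged over the rest of the branch. Both laws include the algorithm's independent randomness.

First restrict attention to signs up to a finite depth. A branch $\zeta$ has likelihood ratio
$$L_\zeta=\prod_{s=1}^T\prod_u(1+\theta_{u^-}\sigma_{u,s})$$
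with respect to $Q$, where $u$ runs over the retained nodes of $\zeta$ strictly below $v$. For two branches, independence gives
$$\mathbb E_Q[L_\zeta L_{\zeta'}]=\prod_{u\text{ shared}}(1+\theta_{u^-}^2)^T\le\prod_{u\text{ shared}}k_{u^-}^{1/4}.$$

Start two independent uniform walks at a node $u$. Let $m_u$ be the expectation of the last product, taken over their shared nodes strictly below $u$. We claim that $m_u\le4/3$. At a leaf or at the truncation depth, $m_u=1$. Otherwise the walks separate immediately with probability $1-1/k_u$, and induction gives
$$m_u\le1-\frac1{k_u}+\frac43k_u^{-3/4}\le\frac43.$$
Here we used $z^{3/4}\le\frac34z+\frac14$.

Write $k=k_v$. Two branches through $w$ also share $w$. So the likelihood ratio of $P^w$ has second moment at most $\frac43k^{1/4}$, and Cauchy–Schwarz yields
$$P^w(E)^2\le\tfrac43k^{1/4}Q(E).$$
This holds for events of any finite depth, and hence for all events by the monotone class theorem. The sets $U_w$ of the children of $v$ are disjoint. Therefore
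$$\Pr(x_t\in U_W)\le\sqrt{\tfrac43k^{1/4}}\ \frac1k\sum_w\sqrt{Q(x_t\in U_w)}\le\sqrt{\tfrac43k^{-3/4}}<0.9,$$
because $k\ge2$. □

The next lemma is a form of Talagrand's tree characterization of $\gamma_2$ [14, 15]. We prove the version that we need.

**Lemma A.1** (Separated trees). *Let $S$ be finite with $|S|\ge2$. There is a finite rooted tree whose leaves are distinct points of $S$ and whose internal nodes have $k_v\ge2$ children, with the following properties. Let $s_v$ be the smallest $\rho$-distance between leaves below different children of $v$. Then $s_w<s_v/2$ for each internal child $w$ of $v$, and every branch satisfies*
$$\sum_vs_v\sqrt{\log k_v}\ge\gamma_2(S)/63.$$

**Proof.** All distances in this proof refer to $\rho$. Let $r_j=2^{-j}\mathrm{diam}(S)$. Call $j$ *terminal* if $2r_j$ is less than every positive distance in $S$, and set $V_j=0$ for terminal $j$. For the other $j\ge0$ and $x\in S$, define by backward recursion
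$$V_j(x)=\max_F\Big\{r_j\sqrt{\log|F|}+\min_{y\in F}V_{j+6}(y)\Big\}.\tag{5}$$
The maximum is over nonempty $F\subseteq S\cap B_\rho(x,2r_j)$ with pairwise distances greater than $r_{j+1}$. Let $V=\max_{j,x}V_j(x)$. Taking a diametral pair at $j=0$ shows that $V\ge r_0\sqrt{\log2}$.

*Step 1: A tree of value $V/3$.* Start from a pair $(x,j)$ attaining $V$. Give it the children $(y,j+6)$, for $y$ in an optimal $F$, and continue until the index is terminal.

All descendants of a node $(x,j)$ lie within $2r_j/(1-2^{-6})\le3r_j$ of $x$. Hence a branching node $v$ of index $j$ has
$$s_v\ge r_{j+1}-6r_{j+6}=13r_j/32\ge r_j/3.$$
Any branching descendant $w$ has $s_w\le6r_{j+6}=3r_j/32<s_v/2$. Contract the nodes that have one child. By (5), every branch of the resulting tree has $\sum_vs_v\sqrt{\log k_v}\ge V/3$.

*Step 2: Nested partitions.* Starting from $\mathcal A_0=\{S\}$, we build partitions $\mathcal A_j$ whose cells have diameter at most $2r_j$. Split $A\in\mathcal A_j$ as follows. For $\ell=1,2,\dots$, choose an unassigned point $y_\ell\in A$ maximizing $V_{j+6}$. Let the $\ell$-th subcell consist of the unassigned points of $A$ within $r_{j+1}$ of $y_\ell$.

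Let $\ell_j(x)$ be the index of the subcell that receives $x$. The set $\{y_1,\dots,y_{\ell_j(x)}\}$ is admissible in (5). Also, $x$ was unassigned when each of these points was chosen. Thus
$$V_j(x)\ge r_j\sqrt{\log\ell_j(x)}+V_{j+6}(x).$$
Summing over $j$ gives $\sum_jr_j\sqrt{\log\ell_j(x)}\le6V$.

*Step 3: A majorizing measure.* Define $\nu$ by dividing the mass of each cell among its subcells in proportion to $\ell^{-2}$. The $\ell$-th subcell receives at least a fraction $1/(2\ell^2)$. The cell of $\mathcal A_j$ containing $x$ lies in $B_\rho(x,r_{j-1})$. Splitting the integral over the intervals $[r_{j-1},r_{j-2})$, $j\ge2$, gives
$$\begin{aligned}
\int_0^1\sqrt{\log\frac1{\nu(B_\rho(x,u))}}\,du
&\le\sum_{j\ge2}2r_j\sum_{i<j}\sqrt{\log(2\ell_i(x)^2)}\\
&\le\sum_{i\ge0}2r_i\Big(\sqrt{\log2}+\sqrt{2\log\ell_i(x)}\Big)\\
&\le(4+12\sqrt2)V.
\end{aligned}$$
Hence $\gamma_2(S)\le21V$, and Step 1 completes the proof. □

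**Proof of Lemma 3.4.** Take the tree of Lemma A.1. Let $S_w$ be the set of leaves at or below $w$. Let $d_v$ be the smallest $D$-distance between leaves below different children of $v$, so that $s_v=\omega(d_v)$. For each child $w$ of $v$, set
$$a_v=\kappa s_v,\qquad\theta_v=\min\Big\{\frac{d_v}{s_v},\sqrt{\frac{\log k_v}{4T}}\Big\},\qquad\phi_w(x)=\min\Big\{1,\Big(2-\frac{4D(x,S_w)}{d_v}\Big)_+\Big\}.$$
Then $\theta_v\le1$ and $\theta_va_v\le d_v$.

We have $U_w=\{x:D(x,S_w)<d_v/2\}$, which gives (T1). Also, $\phi_w=1$ within distance $d_v/4$ of $S_w$. If $w$ is internal, then
$$\omega(d_w)<\omega(d_v)/2\le\omega(d_v/2).$$
So $a_w\le a_v/2$ and $d_w\le d_v/2$, and (T2) follows.

Properties 1 and 2 are now immediate. Since $d_v\ge\mathrm{sep}(S)$, every branch satisfies
$$\sum_v\theta_va_v=\kappa\sum_v\min\Big\{d_v,\frac{s_v\sqrt{\log k_v}}{2\sqrt T}\Big\}\ge\kappa\min\Big\{\mathrm{sep}(S),\frac{\gamma_2(S)}{126\sqrt T}\Big\}.$$
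This proves property 3. □

### A.2 The Two Characterizations

**Proof of Theorem 3.1.**

*Lower bound.* Take an $(S,T,1)$-block and draw a branch by a uniform walk from its root. By Lemmas 3.2–3.4, every algorithm has average regret at least
$$T\cdot\frac1{10}\cdot\frac1{24}\cdot\frac{\psi(S,T)}{126\,T}.$$
Taking the supremum over $S$ gives $R^*(T)\ge\Psi_X(T)/30240$.

*Upper bound.* In a phase of length $n$, the variables $Z_s=\sqrt n(\hat\mu(s)-\mu(s))$ satisfy the hypothesis of Fact 2.1 by Hoeffding's inequality. By Lemma 2.2, the selected point obeys
$$\mu^*-\mathbb E\mu(\hat x)\le\frac{2\Psi_X(n)}n+\frac{C_0\gamma_2(S(X,n))}{\sqrt n}\le(2+C_0)\frac{\Psi_X(n)}n.$$
This point is played for $2n$ rounds. For every set $A$, monotonicity of $\Psi_A(t)/\sqrt t$ gives
$$\sum_{i:\,2^i\le T}\Psi_A(2^i)\le4\Psi_A(T).\tag{6}$$
The first round costs at most $\mathrm{diam}_D(X)$. Applying (1) to pairs bounds this by $\Psi_X(1)/\sqrt{\log2}$. Summing proves the upper bound.

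*Adversarial payoffs.* The lower bound carries over, since an adversary may sample an instance. For the upper bound, play on $S=S(X,T)$. Restricting the comparator to $S$ costs at most $2\Psi_X(T)$.

By [13], the minimax regret on $S$ is at most
$$2\sup\ \mathbb E\max_{s\in S}\sum_{t\le T}\varepsilon_t\pi_t(s).$$
Here the $\varepsilon_t$ are independent fair signs, and the supremum is over admissible payoffs $\pi_t$ that depend on $\varepsilon_1,\dots,\varepsilon_{t-1}$. Azuma's inequality and Fact 2.1 bound this expression by $2C_0\sqrt T\gamma_2(S)\le2C_0\Psi_X(T)$. □

**Proof of Theorem 4.1.**

*Step 1: (1) implies (2).* Suppose that (2) fails for $Y$. For every nonempty relatively open $Z\subseteq Y$, we then have
$$\limsup_{t\to\infty}\Psi_Z(t)/f(t)=\infty.\tag{7}$$

We build an infinite bump tree in generations of blocks. The first generation is one $(S,T,1)$-block with $S\subseteq Y$ and $\psi(S,T)\ge f(T)$.

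Consider a leaf $w$ of a generation-$i$ block of horizon $T$. Let $y\in Y$ be its point and $v$ its parent, and put $\kappa'=a_v/2$. By (7), there are a horizon $T'>T$ and a finite set $S'\subseteq Y$, lying within distance $d_v/8$ of $y$, such that
$$\kappa'\psi(S',T')\ge(i+1)f(T').\tag{8}$$
Attach an $(S',T',\kappa')$-block by identifying its root with $w$, and keep $\phi_w$ unchanged. Doing this at every leaf produces generation $i+1$.

We check (T2) at $w$ using Lemma 3.4. We have $d_w\le d_v/4$ and $a_w\le a_v/2$. For each child $u$ of $w$, the set $U_u$ lies within $d_v/8+d_w/2\le d_v/4$ of $y$, where $\phi_w=1$. The result is therefore a bump tree.

Fix an algorithm, and draw a branch $\zeta$ by a uniform walk. Let $T_i$ be the horizon of its generation-$i$ block, and let $W_i$ be its child of that block's root. Define
$$p_i(\zeta)=\frac1{T_i}\sum_{t\le T_i}\Pr\nolimits_\zeta(x_t\notin U_{W_i})\in[0,1].$$

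Condition on the root of the generation-$i$ block, which fixes $T_i$. Horizons increase down the tree, so Lemma 3.3 applies there with $T=T_i$. Hence $\mathbb Ep_i\ge1/10$. By the reverse Fatou lemma, some fixed branch has $\limsup_ip_i(\zeta)\ge1/10$.

For the instance defined by this branch, Lemmas 3.2 and 3.4 and inequality (8) give
$$R(T_i)\ge\frac{p_i(\zeta)\,i\,f(T_i)}{3024}.$$
Thus $R(t)/f(t)$ is unbounded, and (1) fails.

*Step 2: (2) implies (3).* Let $G$ be the union of all open sets that are countable unions of $f$-small sets. Since $X$ is second countable, $G$ is itself such a union.

Suppose that $Y=X\setminus G$ is nonempty. By (2), there is an open set $O$ with $O\cap Y$ nonempty and $f$-small. Then $O=(O\cap G)\cup(O\cap Y)$ is a countable union of $f$-small sets. So $O\subseteq G$, a contradiction.

*Step 3: (3) implies (1) for uncountable $X$.* Run Algorithm 2 on a cover by $f$-small sets. In a phase of length $n$, let $\Delta_j=\max_{s\in S_j}|\hat\mu(s)-\mu(s)|$. Fact 2.1 gives $\mathbb E\Delta_j\le e_j$. McDiarmid's inequality gives $\Pr(\Delta_j>e_j+u)\le e^{-2nu^2}$. Therefore
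$$\xi:=\sum_{j\le n}\big(\Delta_j-e_j-j/\sqrt n\big)_+\quad\text{satisfies}\quad\mathbb E\xi\le\sum_{j\ge1}\int_0^\infty e^{-2(j+\sqrt nu)^2}du\le\frac1{\sqrt n}.$$

By compactness, $\mu$ has a maximizer, which lies in some piece $X_J$. The selected point's true mean is at least its penalized score minus $\xi$. For $n\ge J$, compare that score with the score of the point of $S_J$ nearest to the maximizer. This gives
$$\mu^*-\mu(\hat x)\le\frac{2\Psi_{X_J}(n)}n+\Delta_J+e_J+\frac J{\sqrt n}+\xi.$$
The expectation of the right side is at most $(2+2C_0)\Psi_{X_J}(n)/n+(J+3)/\sqrt n$. The initial point and the points selected with $n<J$ occupy at most $4J$ rounds. By (6),
$$R(T)\le C\big(\Psi_{X_J}(T)+J\sqrt T\big).$$

Since $X$ is uncountable, some piece $X_j$ has two points. For that piece, $\Psi_{X_j}(t)\ge\sqrt t\,\Psi_{X_j}(1)>0$. Hence $\sqrt t=O(f(t))$, and so $R=O(f)$.

*Step 4: (1) holds for countable $X$.* Bounded regret is known in this case [10]. We include a short proof. Enumerate $X$ as $z_1,z_2,\dots$. After a phase of length $n$, select the point maximizing $\hat\mu(z_j)-jn^{-1/4}$ over $j\le n$.

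Let $z_J$ be the first maximizer of $\mu$. Except with probability $2ne^{-2\sqrt n/9}$, all estimates are within $n^{-1/4}/3$ of their means. On this event, $z_J$ beats every later point. For large $n$, it also beats the finitely many earlier points, which are strictly suboptimal. The expected regrets of the phases are therefore summable. □

### A.3 Consequences

**Proof of Theorem 5.1.** We first show that, for $\beta>2\alpha$ and $q=\beta+2-2\alpha>2$,
$$A\text{ is }t^{1-1/q}\text{-small}\iff\log M_A(\epsilon)=O(\epsilon^{-\beta}).\tag{9}$$

Suppose that the entropy bound holds, and let $S\subseteq A$ have separation $\epsilon$. For $\alpha>0$,
$$\log N(S,\rho,u)\le\log M_A\big(\max\{\epsilon,u^{1/\alpha}\}\big).$$
Dudley's integral [8] in Fact 2.1 then gives $\gamma_2(S)\le C_A\epsilon^{\alpha-\beta/2}=C_A\epsilon^{1-q/2}$, with $C_A$ independent of $S$. For $\alpha=0$, the same bound follows from equality in (1). Considering the cases $\epsilon\le t^{-1/q}$ and $\epsilon>t^{-1/q}$ shows that
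$$\min\{t\epsilon,\sqrt t\,\epsilon^{1-q/2}\}\le t^{1-1/q}.$$
So $A$ is small.

Conversely, suppose that $\log M_A(\epsilon)=L^2\epsilon^{-\beta}$ with $L\ge1$. Take an $\epsilon$-separated set $S$ of size $M_A(\epsilon)$, and let $t=\lceil L^2\epsilon^{-q}\rceil$. By (1), $\gamma_2(S)\ge L\epsilon^{1-q/2}\ge\epsilon\sqrt{t/2}$. Thus
$$\Psi_A(t)\ge t\epsilon/\sqrt2\ge L^{2/q}\,t^{1-1/q}/\sqrt2.$$
If $L$ can be arbitrarily large, then $A$ is not small. This proves (9), and Theorem 4.1 gives (a).

For (b), we use condition (2) of Theorem 4.1.

- If $\beta>\max\{b,2\alpha\}$, every nonempty $Y$ has a nonempty relatively open subset with $\mathrm{LCD}<\beta$. By (9), $X$ is $t^{1-1/q}$-tractable.
- If $2\alpha<\beta<b$, some $Y$ has $\mathrm{LCD}>\beta$ on every nonempty relatively open subset. By (9), $X$ is not $t^{1-1/q}$-tractable.
- If $\eta<1/2$, every $t^\eta$-small set has at most one point. Since $X$ is uncountable, it is not $t^\eta$-tractable.

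Together these give the stated exponent. □

**Proof of Corollary 5.2.** Definition (2) gives
$$\sup_t\Psi_A(t)/\sqrt t=\sup\{\gamma_2(S):S\subseteq A\text{ finite}\}.$$
Theorem 4.1 now gives (c). For $\alpha=0$, the right side is finite exactly when $A$ is finite, which gives (a).

For (b), every nonempty open $Z\subseteq[0,1]^d$ has $\log M_Z(\epsilon)\asymp\log(1/\epsilon)$ as $\epsilon\to0$. Taking $\epsilon=t^{-1/4}$ gives $\Psi_Z(t)=\Omega(\sqrt{t\log t})$. In the other direction, a set $S$ either has $\mathrm{sep}(S)\le1/t$ or has at most $(t+1)^d$ points. So $\Psi_X(t)=O(\sqrt{t\log t})$. Conditions (2) and (3) of Theorem 4.1 give necessity and sufficiency, respectively. □

*Remark 1 (Entropy does not determine the regret).* Let $\alpha=1$. The following two standard spaces both have $\log M_X(\epsilon)\asymp\epsilon^{-2}$.

First, take $X=\{3,4,\dots,\infty\}$ with $D(i,j)=(\log\min\{i,j\})^{-1/2}$ for $i\ne j$. Given a finite $S$, put mass $i^{-2}$ on each element $i$ other than the largest. Put the remaining mass, which exceeds $1/2$, on the largest. This gives $\gamma_2(S)\le\sqrt2+\sqrt{\log2}$, so $R^*(T)=O(\sqrt T)$.

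Second, take $X=\prod_{j\ge1}\{1,\dots,2^{4^j}\}$, with distance $2^{-j}$ between sequences that first differ at coordinate $j$. Let $S$ contain one point for each prefix of length $m$, so that $\mathrm{sep}(S)=2^{-m}$. For any $\nu$, repeatedly following the extension of least mass shows that $\gamma_2(S)\ge\frac m2\sqrt{\log2}$. Taking $m=\lfloor\frac14\log_2T\rfloor$ gives $R^*(T)=\Omega(\sqrt T\log T)$.
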